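# THEORY OF CLOSED-FORM ESTIMATION FOR LOGISTIC AND POISSON MIXED MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Closed-form approximations to the likelihood of a generalized linear mixed model typically leave a bias when the group size is fixed. We ask whether a better formula could remove it. For the logistic model with a normal random intercept and finitely many covariate patterns, none can. Every estimator of the intercept or the variance given by a formula of bounded length, built from arithmetic, exponentials, root-finding and maximization, is inconsistent at almost every parameter value. Poisson models behave in the opposite way. Assuming a random intercept, bounded covariates and finitely many random-effects designs, we construct exactly unbiased estimating functions that are finite sums of exponentials, with length depending on the observed counts. In identifiable models they give root-$m$ consistent estimators, where $m$ is the number of groups, with efficiency arbitrarily close to that of maximum likelihood.

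*Key words and phrases:* Differential transcendence, estimating equations, generalized linear mixed models, o-minimality, variational approximation.

## 1. Introduction

The likelihood of a generalized linear mixed model contains one integral for each of its $m$ groups. Most fast fitting methods replace that integral by a finite expression in exponentials and logarithms, usually with an inner optimization. Examples are penalized quasi-likelihood (Breslow and Clayton (1993)), Laplace approximation, quadrature with a fixed number of nodes, the bound of Jaakkola and Jordan (2000) and, for Poisson responses, Gaussian variational approximation.

The statistical cost has been assessed one method at a time. Breslow and Lin (1995) study the bias of penalized quasi-likelihood and Laplace approximation. For a Poisson model with a random intercept and groups of size $n$, Hall, Ormerod and Wand (2011) show that Gaussian variational estimators converge at rate $m^{-1/2}+n^{-1}$, and point out that they can be inconsistent when $n$ is fixed. Hall, Pham, Wand and Wang (2011) obtain their limit distribution when $n$ grows. Ogden (2017) and Westling and McCormick (2019) give general conditions against which a proposed approximation can be checked.

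For fixed $n$, consistency can be restored by refining the quadrature as $m$ grows, or by simulation (Jiang (1998)). Poisson models also have explicit integer moments (Aitchison and Ho (1989)), but these do not determine the lognormal distribution (Heyde (1963)). The question behind this literature is therefore still open: when groups are small, can consistency and efficiency be had without numerical integration?

We show that the answer depends on the response. In the logistic random intercept model with finitely many covariate patterns, *every* closed-form estimator of the variance or intercept is inconsistent almost everywhere. The estimator need not come from an approximate likelihood, and its constants may be retuned for each $m$. For Poisson models with a random intercept and any number of random slopes, under conditions (A2)–(A4) below, we construct exactly unbiased, integral-free estimating functions whose closed span contains the score. They give root-$m$ consistency for every fixed $n$, with an arbitrarily small loss of efficiency.

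Several ingredients are known. The recurrence for the logistic-normal integral is in Pirjol (2013). Our passage from it to differential independence adapts the argument of Hölder (1887) for the gamma function, whose modern form is in Hardouin and Singer (2008). Van den Dries, Macintyre and Marker (1997) showed that several special functions lack closed forms in the sense used here.

On the Poisson side, size-biasing a lognormal variable rescales it (see Arratia, Goldstein and Kochman (2019)), and Coeurjolly, Møller and Waagepetersen (2017) give the related thinning property of log Gaussian Cox processes. Fischer (2025) uses Stein identities to obtain closed-form estimators for discrete distributions with tractable probabilities. Approaching efficiency by adding moment conditions is an idea of Chamberlain (1987). To our knowledge, the impossibility theorem and the complete system of estimating functions are new.

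Section 2 defines the models and the term "closed form". The theorems are stated in Section 3 and proved in Section 4. Section 5 describes their limitations.

## 2. Mixed Models and Closed-Form Estimators

We observe $m$ independent copies of $W=(X,Z,Y)$, where $Y=(Y_1,\dots,Y_n)$ holds the responses of one group and $X,Z$ are design matrices with $n$ rows. The linear predictor is
$$\eta=X\beta+ZU,\qquad U\sim N(0,\Sigma),$$
with $U$ independent of $(X,Z)$. The parameter is $\theta=(\beta,\Sigma)$. Given $(X,Z,U)$ the responses are independent. In the *Poisson mixed model*, $Y_j$ is Poisson with mean $e^{\eta_j}$. In the *logistic mixed model* it is Bernoulli with mean $\operatorname{expit}(\eta_j)=e^{\eta_j}/(1+e^{\eta_j})$. We call either model *simple* if
$$\eta_j=\beta_0+\beta_1^{T}X_j+U,\qquad U\sim N(0,\sigma^2),\quad \sigma^2>0 .$$

A subset of a Euclidean space is *definable* if it is described by a finite formula made from real variables and constants, the symbols $+,\times,\exp,=,<$, the words "and", "or" and "not", and the quantifiers "for all" and "there exists" applied to real variables. A function is *closed-form* if its graph is definable. The class contains logarithms and real powers. It is preserved by composition, case distinctions, differentiation, passage to a limit in a real variable, solution of finite systems of equations, and maximization over finitely many variables, with ties broken by a definable rule.

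If $W$ takes finitely many values, the data reduce to the table $\boldsymbol N$ of their frequencies. A *closed-form estimator* is then a sequence
$$T_m=T(\boldsymbol N,\gamma_m),\tag{2.1}$$
where $T$ is a real closed-form function and $\gamma_1,\gamma_2,\dots$ are arbitrary nonrandom vectors of a fixed length.

Each logistic approximation named in the first paragraph of Section 1 leads to such an estimator, because groups with the same value of $W$ share the same inner optimization. So do Laplace approximations of any fixed order, Gaussian variational approximation evaluated with a fixed quadrature rule, and closed-form bias corrections of these. So does a neural network of fixed architecture, with logistic or piecewise linear units, that is retrained for each $m$.

## 3. Theoretical Results

We treat binary responses first and counts afterwards. Except in Section 3.4, $n\ge1$ is fixed and $m\to\infty$.

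### 3.1. Inconsistency in the logistic model

We assume that:

(A1) the covariates $(X_1,\dots,X_n)$ have a fixed distribution with finite support.

**Theorem 1.** *Consider the simple logistic mixed model under* (A1).

(i) *For every closed-form estimator $T_m$, the set of $\theta=(\beta_0,\beta_1,\sigma^2)$ at which $T_m\to\sigma^2$ in probability has Lebesgue measure zero. So has the set at which $T_m\to\beta_0$ in probability.*

(ii) *Let $\psi(\theta,w)$ be a closed-form function of $\theta$ for each $w$. For almost every $\theta$, the equation $E_\theta\psi(\theta,W)=0$ implies that $E_\theta\{\psi(\theta,W)\mid U=u\}=0$ for all real $u$.*

In contrast, maximum likelihood over a compact set containing the true value is consistent whenever $\theta$ is identifiable. Part (ii) describes the obstruction. A closed-form equation that is unbiased for normal random effects is unbiased for every distribution of the random effects, and so cannot locate $\beta_0$ or $\sigma^2$. Only equations of the functional differencing type (Bonhomme (2012)) remain.

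The theorem cannot be extended to all slopes, since conditional likelihood estimates within-group slopes consistently and in closed form (Andersen (1970)). Note also that a method claimed to be consistent for all covariate distributions must work for those in (A1).

### 3.2. Exact estimating functions for Poisson models

For the Poisson mixed model we assume that:

(A2) $X$ is bounded, $Z$ takes finitely many values, and $\Sigma$ is positive definite;

(A3) the column space of each value of $Z$ contains a vector with positive entries.

Condition (A3) holds whenever the model has a random intercept. It also holds when $Z$ is the identity, which gives the multivariate Poisson-lognormal model.

Put $\mu=X\beta$ and $\Omega=Z\Sigma Z^T$. Inequalities between vectors are componentwise. For vectors $y,c$ of non-negative integers, write $|c|=\sum_jc_j$ and $y^{(c)}=\prod_jy_j(y_j-1)\cdots(y_j-c_j+1)$. If $x\in\mathbb R^n$ and $\Omega c\ge x$, define
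$$S_c(x;y)=y^{(c)}\exp\big(-c^T\mu-\tfrac12c^T\Omega c\big)\prod_{j=1}^n\big\{1-e^{x_j-(\Omega c)_j}\big\}^{y_j-c_j},\tag{3.1}$$
taken to be zero unless $c\le y$. We shall show that, whichever $c$ is used,
$$E\{S_c(x;Y)\mid X,Z\}=E\Big\{\exp\Big(-\sum_je^{x_j+\eta_j}\Big)\,\Big|\,X,Z\Big\}.\tag{3.2}$$
The right side is the probability of seeing no events if the exposures were multiplied by $e^{x_j}$. For $x\le0$ we may take $c=0$. Larger values of $c$ let us extrapolate, without bias, to exposures longer than those observed.

Integration over $x$ now gives fractional moments of the intensities $e^{\eta_j}$. Given a rule $c(x)$ with $\Omega c(x)\ge x$, and $a\in(0,1)^n$, put
$$\psi_a(\theta,W)=\int_{\mathbb R^n}\Big(\prod_ja_je^{a_jx_j}\Big)S_{c(x)}(x;Y)\,dx-\Big\{\prod_j\Gamma(1+a_j)\Big\}e^{-a^T\mu+a^T\Omega a/2}.\tag{3.3}$$
For a suitable rule the integral is elementary.

**Theorem 2.** *Assume* (A2) *and* (A3). *Each parameter value lies in an open ball $\mathcal O$ on which rules $c(x)$, depending on $Z$ but not on $\theta$, can be chosen so that:*

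(i) *for each $a$ and $w$, $\psi_a(\theta,w)$ is a finite linear combination of exponentials of linear functions of $\theta$, and for each $a$, $\psi_a$ and its $\theta$-gradient are bounded uniformly in $w$ and $\theta\in\mathcal O$;*

(ii) *$E_\theta\{\psi_a(\theta,W)\mid X,Z\}=0$ for all $\theta\in\mathcal O$;*

(iii) *if $a^1,a^2,\dots$ is dense in $(0,1)^n$ then, for each $\theta\in\mathcal O$ and conditionally on $(X,Z)$, the span of the $\psi_{a^k}$ is dense among the square-integrable functions of $Y$ with mean zero.*

### 3.3. Root-$m$ consistency and efficiency

We add the identifiability condition:

(A4) if a vector $b$ and a symmetric matrix $A$ satisfy $Xb=0$ and $ZAZ^T=0$ almost surely, then $b=0$ and $A=0$.

The factorial moments are log-linear in $\theta$. That is, $E(Y^{(c)}\mid X,Z)=\exp(d_c^T\theta)$, where $d_c^T\theta=c^T\mu+\frac12c^T\Omega c$. Let the pilot estimator $\tilde\theta$ be the root of the sample mean of
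$$\Psi_0(\theta,W)=\sum_{1\le|c|\le2}d_c\{Y^{(c)}-\exp(d_c^T\theta)\}.$$
Cover the parameter space by a sequence of balls from Theorem 2, and use the first ball that contains the $m^{-1/4}$-neighbourhood of $\tilde\theta$.

Partition the range of $(X,Z)$ according to the value of $Z$ and the dyadic cube of side $2^{-K}$ that contains $X$. Let the vector $\Psi_K$ consist of $\Psi_0$ and the products of $\psi_{a^1},\dots,\psi_{a^K}$ with the indicators of these cells. Let $\bar\Psi$, $\hat D$ and $\hat V$ be the sample means of $\Psi_K$, $\partial\Psi_K/\partial\theta^T$ and $\Psi_K\Psi_K^T$ at $\tilde\theta$. Let $\hat V^+$ be the pseudo-inverse of $\hat V$ after eigenvalues below $m^{-1/4}$ have been set to zero. Define
$$\hat\theta_K=\tilde\theta-(\hat D^T\hat V^+\hat D)^{-1}\hat D^T\hat V^+\bar\Psi,\tag{3.4}$$
with an arbitrary value if one of these steps is undefined.

**Theorem 3.** *Assume* (A2)–(A4). *For every $n\ge1$, every $K\ge1$ and every true value $\theta^0$, $m^{1/2}(\hat\theta_K-\theta^0)$ converges in distribution to $N(0,C_K)$, and $(\hat D^T\hat V^+\hat D)^{-1}\to C_K$ in probability. As $K\to\infty$, $C_K$ decreases to the inverse of the Fisher information of one group at $\theta^0$.*

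Thus the estimator and its standard errors are asymptotically valid for every $K$, and $K$ affects only efficiency. This differs from deterministic quadrature, where the number of nodes controls a bias.

### 3.4. The simple Poisson model at all group sizes

In the simple Poisson model the construction is one-dimensional and needs no local choice of rule. Write $s=\sigma^2$, $Y_\bullet=\sum_jY_j$ and, in this section, $\mu=\log\sum_j\exp(\beta_0+\beta_1^TX_j)$. Given $U$ and the covariates, $Y_\bullet$ is Poisson with mean $e^{\mu+U}$. Applying (3.3) to the single count $Y_\bullet=y$, with $c(x)=\max(0,\lceil x/s\rceil)$, gives
$$\begin{aligned}\psi_a(y)={}&\prod_{i=1}^y\frac{i}{i+a}-\Gamma(1+a)e^{-a\mu+a^2s/2}\\&+\sum_{r=1}^yy^{(r)}e^{r(as-\mu)-r^2s/2}\sum_{i=0}^{y-r}(-1)^i\binom{y-r}{i}\frac{a\{1-e^{-(a+i)s}\}}{a+i}.\end{aligned}\tag{3.5}$$

There are also functions whose length does not depend on $y$. Put $\nu=e^{\mu+s/2}$. Comparing $c=1$ with $c=0$ in (3.2) shows that, for each $t>0$,
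$$\varphi_t(y)=\frac y\nu\Big(1-\frac{te^{-s}}{t+\nu}\Big)^{y-1}-\Big(1-\frac t{t+\nu}\Big)^y\tag{3.6}$$
has mean exactly zero.

For a finite family of functions of $Y_\bullet$, define its *efficiency* as the minimum of $\|\mathcal PS\|^2/\|S\|^2$. Here $\mathcal P$ is the $L^2$ projection on their span, and $S$ ranges over the nonzero linear combinations of the scores of $Y_\bullet$ for $(\mu,s)$. The rest of the model's score is the multinomial score of $Y$ given $Y_\bullet$, which is closed-form and orthogonal to all functions of $Y_\bullet$. So, given the covariates, the family and the multinomial score together retain at least this fraction of the Fisher information.

**Theorem 4.** (i) *Let $a_1,a_2,\dots$ be dense in $(0,1)$. As $K\to\infty$ the efficiency of $\{\psi_{a_1},\dots,\psi_{a_K}\}$ tends to one, uniformly in $\mu\ge\mu_0$ and $s_0\le s\le s_1$, for any real $\mu_0$ and any $0<s_0<s_1<\infty$.*

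(ii) *Let $t_1,t_2,\dots$ be distinct and dense in $(0,\infty)$. As first $\mu\to\infty$ and then $K\to\infty$, the efficiency of $\{\varphi_{t_1},\dots,\varphi_{t_K}\}$ tends to a limit $1-\Delta(s)$, where*
$$\Delta(s)\le1600\,s^{-2}\exp(-4\pi^2/s)\qquad\text{for }0<s\le4 .$$

With bounded covariates, $\mu=\log n+O(1)$. Part (i) therefore says that one value of $K$ serves all group sizes. Part (ii) concerns large groups, where the two-term functions (3.6) lose less than $2\times10^{-14}$ of the information when $\sigma^2=1$, and less than one percent when $\sigma^2=4$. The proof identifies the lost information as that carried by $U$ modulo $\sigma^2$.

## 4. Proofs

Theorem 1 is proved in three steps. Section 4.1.1 shows that translates of the logistic-normal integral satisfy no common algebraic differential equation. Section 4.1.2 deduces that the curve they trace meets a definable set with empty interior only countably often. Section 4.1.3 shows that a consistent closed-form estimator would confine the curve to such a set. Theorem 2 rests on (3.2) and on a rule $c(x)$ that keeps (3.1) bounded. Theorems 3 and 4 then follow by projecting the score. Throughout, $s=\sigma^2$ and $C$ denotes a finite constant.

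### 4.1. Proof of Theorem 1

We use three facts about definable sets.

(F1) Every definable set has the form $\{u:P(u,w,e^u,e^w)=0\text{ for some }w\}$, where $P$ is a real polynomial and exponentials act componentwise (Wilkie (1996)).

(F2) The definable sets form an o-minimal structure (Wilkie (1996)). In particular, the closure of a definable set with empty interior has Lebesgue measure zero (van den Dries (1998)).

(F3) Suppose the sections $A_\gamma$ of a definable set are compact subsets of a fixed ball in $\mathbb R^D$, each with empty interior. Then every Hausdorff limit of a sequence of them is definable and has empty interior.

Definability in (F3) follows from Marker and Steinhorn (1994); Lion and Speissegger (2004) give a direct proof. For the second assertion, suppose the limit contains a ball $B$. Definable choice gives a definable $\gamma(\epsilon)$ such that $A_{\gamma(\epsilon)}$ comes within $\epsilon$ of every point of $B$. The set $\{(\epsilon,u):\epsilon>0,\ u\in A_{\gamma(\epsilon)}\}$ has dimension at most $D$, and its frontier contains $\{0\}\times B$. This is impossible, since a frontier has smaller dimension than its set (van den Dries (1998, Chapters 4 and 6)).

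#### 4.1.1. Differential independence

Let $J(x)=E\operatorname{expit}(x+U)$, which is analytic on $\mathbb R$.

**Lemma 1.** *Let $b_1,\dots,b_R$ be real numbers, no two of which differ by an integer multiple of $s$. Then the functions $t\mapsto J^{(k)}(t+b_r)$, for $k\ge0$ and $1\le r\le R$, are algebraically independent over the field $\mathcal F$ generated over $\mathbb R$ by $t$ and all $e^{\lambda t}$, $\lambda\in\mathbb R$.*

*Proof.* Since $\operatorname{expit}(x)=e^x\{1-\operatorname{expit}(x)\}$ and $E\{e^Uf(U)\}=e^{s/2}Ef(U+s)$, we have
$$J(x)=e^{x+s/2}\{1-J(x+s)\}.$$
Hence $H(x)=e^{x^2/(2s)}J(x)$ satisfies $H(x)+H(x-s)=e^{x^2/(2s)}$. Put
$$h_{rk}(t)=e^{-t^2/(2s)}H^{(k)}(t+b_r),\qquad g_{rk}(t)=e^{-t^2/(2s)}\frac{d^k}{dt^k}e^{(t+b_r)^2/(2s)} .$$
Then $g_{rk}$ is $e^{b_rt/s}$ times a polynomial of degree exactly $k$. The $h_{rk}$ arise from the $J^{(k)}(t+b_r)$ by an invertible triangular linear map over $\mathcal F$, so it suffices to prove them independent. With $\rho f(t)=f(t-s)$ and $\alpha=-e^{t-s/2}$, the recurrence becomes
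$$\rho h_{rk}=\alpha(h_{rk}-g_{rk}).\tag{4.1}$$

Suppose that $P(h)=0$ for a finite vector $h$ of these functions and a nonzero polynomial $P$ over $\mathcal F$. Choose $P$ with the least possible leading monomial in graded lexicographic order, and with leading coefficient one. Let $d\ge1$ be its degree, and let $P^\rho$ be obtained by applying $\rho$ to its coefficients. By (4.1), the polynomial
$$P^\rho\{\alpha(\xi-g)\}-\alpha^dP(\xi)$$
vanishes at $\xi=h$. All its monomials are smaller than the leading monomial of $P$, so it is the zero polynomial.

Differentiating this identity $d-1$ times in suitable components of $\xi$ gives an affine function $L(\xi)=e^T\xi-f$ over $\mathcal F$, with coefficient vector $e\ne0$, such that $L^\rho\{\alpha(\xi-g)\}=\alpha L(\xi)$. Thus $\rho e=e$ and $\rho f=\alpha(f-e^Tg)$. Every element of $\mathcal F$ has a finite or infinite limit as $t\to\infty$, so the periodic elements are constants. Therefore $e$ is a real vector, and
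$$f(t)+\exp(-t+s/2)f(t-s)=\sum_rQ_r(t)\exp(b_rt/s),\tag{4.2}$$
where the $Q_r$ are polynomials, not all zero.

Write $f=A/(1+B)$, where $A$ and $B$ are finite sums of terms $u(t)\exp(-\lambda t)$ with $u$ rational, and $\lambda>0$ in every term of $B$. The geometric series expands $f$ as a formal series $\sum_\lambda u_\lambda(t)\exp(-\lambda t)$, with only finitely many $\lambda$ below any bound. The exponentials are linearly independent over the rational functions, so this expansion is unique and respects sums, products and $\rho$. If $t_0$ is not a pole of any coefficient in $A$ or $B$, the geometric series also shows that
$$\sum_\lambda|u_\lambda(t_0)|\,z^\lambda<\infty\quad\text{for all small }z>0.\tag{4.3}$$

Choose $r$ with $Q_r\neq0$, and put $\lambda_0=-b_r/s$. By hypothesis, no other term on the right of (4.2) has its exponent in $\lambda_0+\mathbb Z$. Equating coefficients along this progression gives $u_{\lambda_0+k}=0$ for $k<0$, and
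$$u_{\lambda_0+k}(t)=(-1)^k\exp(k^2s/2-kb_r)\,Q_r(t-ks)\qquad(k\ge0).$$
These coefficients grow faster than geometrically, contrary to (4.3). ∎

#### 4.1.2. Avoidance of definable sets

Let $v(t)=\big(J^{(k)}(t+b_r):0\le k<n,\ 1\le r\le R\big)$.

**Lemma 2.** *Under the condition of Lemma 1, let $A\subset\mathbb R^{1+nR}$ be definable. For all but countably many $t$, if $(t,v(t))$ belongs to $A$ then it is an interior point of $A$.*

*Proof.* Call an analytic function on an open box *differentially algebraic* if it and its partial derivatives of all orders generate a field of finite transcendence degree over $\mathbb R$. Polynomial relations among these derivatives survive restriction to a hyperplane or a curve, so the transcendence degree remains finite after such a restriction.

We first cover the non-interior points of $A$ by the zero sets of countably many nonzero differentially algebraic functions, using a desingularization argument of the kind in Wilkie (1996). By (F1), $A$ is the projection of the zero set of $g(u,w)=P(u,w,e^u,e^w)$, with $w\in\mathbb R^q$. Let $\mathcal R$ be the countable ring generated by the rationals, the coefficients of $P$, the coordinates and their exponentials. It is closed under differentiation.

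Suppose $g(u^0,w^0)=0$. Choose $F_1,\dots,F_k\in\mathcal R$ that vanish at this point and have independent $w$-gradients there, with $k$ maximal. After reordering, $\partial(F_1,\dots,F_k)/\partial(w_1,\dots,w_k)$ is nonsingular. For $l>k$ define
$$D_lh=\det\frac{\partial(F_1,\dots,F_k,h)}{\partial(w_1,\dots,w_k,w_l)} .$$
The vector fields $D_l$ preserve $\mathcal R$. Near $w^0$ they span the tangent spaces of the manifold $M=\{w:F_1(u^0,w)=\dots=F_k(u^0,w)=0\}$. By maximality of $k$, if $h\in\mathcal R$ vanishes at $(u^0,w^0)$ then so does $D_lh$. Hence all derivatives of $g$ along $M$ vanish at $w^0$, and $g(u^0,\cdot)=0$ on $M$ near $w^0$.

Move $w^0$ along $M$ until its last $q-k$ coordinates are rational, and append the functions $F_l=w_l-w_l^0$ for $l>k$. The system $F=0$ now defines an analytic function $w(u)$ near $u^0$. Put $G(u)=g\{u,w(u)\}$. All derivatives of $G$ lie in the field generated by $u$, $w(u)$ and their exponentials, so $G$ is differentially algebraic. Also $G(u^0)=0$, and if $G$ vanishes identically then $u^0$ is interior to $A$. Only countably many $G$ are needed, since each is specified by $F$ and by rational boxes for $u$ and $w$.

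It remains to show that a nonzero differentially algebraic $G$ vanishes at $(t,v(t))$ for only countably many $t$. Otherwise, by analyticity, it vanishes along the curve on an interval. Among all such relations choose one involving $t$ and the fewest coordinates of $v$. At least one coordinate is involved. Let $z=J^{(k)}(t+b_r)$ be one of them, with $k$ largest for that $r$.

Suppose every $\partial_z^iG$ vanishes along the curve. Then $G$ vanishes there whatever value is given to $z$, and fixing $z$ at a suitable value gives a nonzero relation in fewer coordinates. This is excluded. So, after replacing $G$ by one of its $z$-derivatives, we may assume that $G$ vanishes along the curve while $\partial_zG$ does not vanish identically there.

Let $\mathcal K_0$ be the field generated over $\mathbb R$ by $t$ and all derivatives of the $J(t+b_{r'})$, $r'\ne r$. Let $\mathcal K$ be obtained by adjoining $J^{(i)}(t+b_r)$ for $i\le k$, and all partial derivatives of $G$ evaluated along the curve. It has finite transcendence degree over $\mathcal K_0$. Differentiating the relation shows that $J^{(k+1)}(t+b_r)\in\mathcal K$. By the chain rule $\mathcal K$ is then closed under $d/dt$, and so contains every derivative of $J(t+b_r)$. This contradicts Lemma 1. ∎

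#### 4.1.3. Completion of the proof

The exceptional sets in the theorem are Borel, so by Fubini's theorem we may fix $\beta_1$. Let $b_1,\dots,b_R$ be the distinct values of $\beta_1^TX_j$. Lemma 2 applies for all $s$ outside a countable set, which we discard. Write $t=\beta_0$, and $v(t,s)$ for $v(t)$. All these vectors lie in a fixed compact cube $\mathcal V$, since each derivative of expit is bounded.

Given $t+U=u$, the probability of each value of $W$ is a rational function of $e^u$. It is finite at infinity, and its only poles are at the points $-e^{-b_r}$, with order at most $n$. Also, $\operatorname{expit}^{(k)}(x)$ is a polynomial of degree $k+1$ in $(1+e^x)^{-1}$. By partial fractions, the probability is therefore an affine function of the $\operatorname{expit}^{(k)}(u+b_r)$, $k<n$. Averaging over $U$, the vector of cell probabilities is
$$p(\theta)=\Pi\{v(t,s)\},\tag{4.4}$$
where the affine map $\Pi$ does not depend on $(t,s)$.

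For (ii), fix $s$ and apply Lemma 2 to
$$A=\Big\{(t,v):\sum_w\psi\{(t,\beta_1,s),w\}\,\Pi_w(v)=0\Big\}.$$
For all but countably many $t$, unbiasedness implies that the sum vanishes on an open set of $v$. Being affine, it then vanishes for all $v$, including those that give the conditional probabilities. This proves (ii).

For (i), put $\kappa(x)=x/(1+|x|)$. Let $\mathcal Z$ be the closed unit ball in the Euclidean space of tables with zero sum. Let $A_m$ be the closure of the graph of
$$(v,z)\mapsto\kappa\big[T\{m\Pi(v)+m^{1/2}z,\gamma_m\}\big],\qquad(v,z)\in\mathcal V\times\mathcal Z .$$
These sets are sections of one definable set, and have empty interior by (F2). A subsequence converges in Hausdorff distance to a set $A_\infty$. By (F3),
$$A^*=\{(v,y):(v,z,y)\in A_\infty\text{ for all }z\in\mathcal Z\}$$
is definable and has empty interior.

Suppose $T_m\to\tau$ in probability under $\theta$. The vector $z_m=m^{-1/2}\{\boldsymbol N-mp(\theta)\}$ has a normal limit with full support among tables with zero sum. So, for each $z\in\mathcal Z$, each $\epsilon>0$ and all large $m$, some outcome has $z_m\in\mathcal Z$, $\|z_m-z\|<\epsilon$ and $|T_m-\tau|<\epsilon$. In view of (4.4),
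$$\big(v(t,s),\kappa(\tau)\big)\in A^*.\tag{4.5}$$

If $\tau=t$, apply Lemma 2 to $\{(t,v):(v,\kappa(t))\in A^*\}$, which has empty interior. For each $s$, (4.5) then holds for only countably many $t$.

If $\tau=s$, note that $A^*$ is null by (F2). For almost every $s$, the set $\{(t,v):(v,\kappa(s))\in A^*\}$ therefore has empty interior, and Lemma 2 again leaves only countably many $t$. Fubini's theorem completes the proof. ∎

### 4.2. Proof of Theorem 2

We condition on $(X,Z)$ throughout.

#### 4.2.1. Unbiasedness

If $N$ is Poisson with mean $\lambda$, $c$ is a non-negative integer and $0<\tau\le1$, then $E\{N^{(c)}(1-\tau)^{N-c}\}=\lambda^ce^{-\tau\lambda}$. Hence
$$E\{S_c(x;Y)\mid\eta\}=\exp\big\{c^T(\eta-\mu)-\tfrac12c^T\Omega c\big\}\exp\Big(-\sum_je^{x_j+\eta_j-(\Omega c)_j}\Big).$$
The first factor is the likelihood ratio that shifts the mean of $\eta$ by $\Omega c$. This proves (3.2). Since $S_c\ge0$ and, for scalars,
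$$\int ae^{ax}\exp(-e^{x+\eta})\,dx=\Gamma(1+a)e^{-a\eta},$$
Tonelli's theorem gives (ii) for every measurable rule with $\Omega c(x)\ge x$.

#### 4.2.2. Choice of the rule

Let $\Omega_0$ correspond to the given parameter value. By (A3), $Z^Tc\ne0$ for every nonzero real $c\ge0$. So there is $\delta>0$ such that $c^T\Omega_0c\ge6\delta|c|^2$ for all $c\ge0$. Choose $\mathcal O$ so small that the entries of $\Omega$ stay within $\delta$ of those of $\Omega_0$. With $\Omega_1=\Omega_0-\delta\mathbf 1\mathbf 1^T$ we have, for $c\ge0$,
$$\Omega_1c\le\Omega c\le\Omega_1c+2\delta|c|\mathbf 1,\qquad c^T\Omega c\ge c^T\Omega_1c\ge5\delta|c|^2.\tag{4.6}$$
Let $h$ be $n$ times the largest absolute entry of $\Omega_1$, and let $H$ be a large integer.

Put $c(x)=0$ for $x\le0$. Otherwise let $r=\lceil\max_jx_j\rceil\ge1$ and $l_j=\max(\lceil x_j\rceil,-Hr)$. For each such vector $l$, fix a minimizer $c^*$ of
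$$\tfrac12c^T\Omega_1c-c^T(l+h\mathbf 1)$$
over real $c\ge0$. One exists by (4.6). Put $c(x)=\lceil c^*\rceil$, rounding componentwise.

The first-order conditions are $\Omega_1c^*\ge l+h\mathbf 1$, with equality in each coordinate where $c_j^*>0$. With (4.6) they give $|c^*|\le(r+h)/(5\delta)$. So, if $c^*_j>0$, then $l_j\ge-h|c^*|-h>-Hr$, provided $H$ is large enough in terms of $h$ and $\delta$. In these coordinates $l_j=\lceil x_j\rceil$. Rounding changes each entry of $\Omega_1c^*$ by at most $h$, so $c=c(x)$ satisfies
$$\Omega c\ge l\ge x,\qquad(\Omega c)_j-x_j\le1+2h+2\delta|c|\quad\text{if }c_j>0.\tag{4.7}$$
In particular $|c|\ge r/C$.

The level sets of $l$ are boxes, and there are finitely many for each $r$. Since $S_c(x;y)=0$ unless $c\le y$, only finitely many boxes contribute to (3.3). Expanding (3.1) by the binomial theorem and integrating over each box gives a finite combination of exponentials of linear functions of $\theta$.

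A binomial probability is at most one, so for scalars
$$y^{(c)}(1-\tau)^{y-c}\le c!\,\tau^{-c}\qquad(0<\tau\le1).\tag{4.8}$$
Combining (4.6)–(4.8),
$$S_{c(x)}(x;y)\le|c|!\,\exp\big(C|c|+2\delta|c|^2-\tfrac52\delta|c|^2\big).$$
Hence, for some $\delta'>0$,
$$\sup_yS_{c(x)}(x;y)\le C\exp\{-\delta'\max(0,x_1,\dots,x_n)^2\}.\tag{4.9}$$
By (4.8) with $c+1$ in place of $c$, the derivative of $y^{(c)}(1-\tau)^{y-c}$ with respect to $\log\tau$ is at most $(c+1)!\,\tau^{-c}$ in absolute value. Differentiation in $\theta$ therefore multiplies our bound by at most $C(1+|c|)^2$, and the gradient also obeys a bound of the form (4.9). The right side of (4.9) is integrable against $e^{a^Tx}$ whenever all $a_j>0$. This proves (i).

#### 4.2.3. Completeness

Let $g(Y)$ be square-integrable, with mean zero, and orthogonal to all $\psi_{a^k}$. Put $f(x)=E\{g(Y)S_{c(x)}(x;Y)\}$. By (4.9), the transform $\int e^{a^Tx}f(x)\,dx$ converges absolutely and is continuous on $(0,1)^n$. It vanishes at each $a^k$, and hence throughout that cube. By uniqueness of Laplace transforms, $f=0$ almost everywhere. For $x<0$,
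$$f(x)=\sum_yg(y)P(Y=y)\prod_j(1-e^{x_j})^{y_j}.$$
This power series vanishes on $(0,1)^n$, so $g=0$. This proves (iii). ∎

### 4.3. Proof of Theorem 3

Suppose $d_c^T\theta=0$ almost surely for all $c$ with $1\le|c|\le2$. Taking $c$ to be a unit vector, twice a unit vector, and a sum of two unit vectors shows that $\mu=0$ and $\Omega=0$. By (A4), $\theta=0$. Thus $\Psi_0$ is the gradient of a concave function whose expected Hessian is negative definite. It has mean zero at $\theta^0$ and moments of all orders, so $\tilde\theta-\theta^0=O_p(m^{-1/2})$. With probability tending to one, the selected ball is then the first that contains $\theta^0$, and we may treat it as fixed.

Let $D=E(\partial\Psi_K/\partial\theta^T)$ and $V=E(\Psi_K\Psi_K^T)$ at $\theta^0$. By Theorem 2(i), $\Psi_K$ is continuously differentiable in $\theta$, and it and its gradient are bounded by $C(1+|Y|)^2$. Hence $\hat D\to D$ in probability and $\hat V-V=O_p(m^{-1/2})$. The latter gives $\hat V^+\to V^+$ in probability. Also
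$$\bar\Psi=m^{-1}\sum_i\Psi_K(\theta^0,W_i)+D(\tilde\theta-\theta^0)+o_p(m^{-1/2}).\tag{4.10}$$

The model for $W$ is differentiable in quadratic mean, being a marginal of the smooth model for $(W,U)$. Let $\dot\ell$ be its score. Differentiating $E_\theta\Psi_K(\theta,W)=0$ gives $D=-E(\Psi_K\dot\ell^{\,T})$. So the columns of $D$ lie in the range of $V$, and $D^TV^+D$ is the covariance matrix of the projection of $\dot\ell$ on the span of the components of $\Psi_K$. The block from $\Psi_0$ gives $D$ full column rank, so this matrix is nonsingular. Substituting (4.10) in (3.4) gives the first two assertions, with $C_K=(D^TV^+D)^{-1}$.

The spans increase with $K$. Suppose $g\in L^2$ has conditional mean zero given $(X,Z)$ and is orthogonal to all of them. The cells generate the $\sigma$-field of $(X,Z)$, so $E(g\psi_{a^k}\mid X,Z)=0$ almost surely for every $k$. By Theorem 2(iii), $g=0$. Since $E(\dot\ell\mid X,Z)=0$, the projections converge to $\dot\ell$, and $C_K^{-1}$ increases to the Fisher information. ∎

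### 4.4. Proof of Theorem 4

The score of $Y_\bullet$ for $(\mu,s)$ is $E(S^*\mid Y_\bullet)$, where $S^*=\big(U/s,\ (U^2-s)/(2s^2)\big)$. Its two components are linearly independent, because the first two factorial moments have a nonsingular derivative in $(\mu,s)$. As $\mu\to\infty$, $e^{-\mu}Y_\bullet-e^U\to0$ in probability. Approximating $S^*$ by bounded continuous functions of $e^U$ shows that $E(S^*\mid Y_\bullet)-S^*\to0$ in $L^2$. These limits, and those below, are uniform in $s_0\le s\le s_1$.

#### 4.4.1. Uniform efficiency

By (4.8), the rule behind (3.5) satisfies $S_c(x;y)\le c!\exp(cs-c\mu-c^2s/2)$. This implies (4.9), so Sections 4.2.1 and 4.2.3 apply. The efficiency therefore tends to one at each $(\mu,s)$. The same bound shows that the double sum in (3.5) is at most
$$\sum_{r\ge1}r!\exp\{r(2s-\mu)-r^2s/2\}=O(e^{-\mu}),$$
uniformly in $y$.

The product in (3.5) equals $\Gamma(1+a)\Gamma(y+1)/\Gamma(y+1+a)$. It is asymptotic to $\Gamma(1+a)y^{-a}$ and bounded by $C(y+1)^{-a}$. Also $E\{e^\mu/(Y_\bullet+1)\}^4\le24E(e^{-4U})$. Since $a<1$, it follows that as $\mu\to\infty$,
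$$e^{a\mu}\psi_a(Y_\bullet)/\Gamma(1+a)-\big(e^{-aU}-e^{a^2s/2}\big)\to0\quad\text{in }L^2.$$
By uniqueness of Laplace transforms, the limit functions for $a=a_1,a_2,\dots$ span a dense subspace of the square-integrable functions of $U$ with mean zero.

The Gram matrix of the scores and the rescaled $\psi_{a_1},\dots,\psi_{a_K}$ thus extends continuously to the compact set $[\mu_0,\infty]\times[s_0,s_1]$. One minus the efficiency is upper semicontinuous on this set, and decreases to zero at each point as $K\to\infty$. Dini's theorem gives (i).

#### 4.4.2. Functions of bounded length

By (4.8), $\varphi_t$ is bounded uniformly for large $\mu$. It therefore converges in $L^2$ to
$$f_t(U)=A\exp(-te^{-s}A)-\exp(-tA),\qquad A=e^{U-s/2}.$$
The $f_{t_k}$ are linearly independent, so the projections converge as well. For square-integrable $g$,
$$E\{g(U)f_t(U)\}=E\big[\{g(U+s)-g(U)\}e^{-tA}\big].$$
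This vanishes for every $t_k$ if and only if $g$ has period $s$. The limiting loss $\Delta(s)$ is therefore the largest fraction of the variance of a combination of the components of $S^*$ that is explained by $U$ modulo $s$.

On $[0,s)$, that variable has density
$$f(u)=s^{-1}\Big\{1+2\sum_{k\ge1}\zeta^{k^2}\cos(2\pi ku/s)\Big\},\qquad\zeta=e^{-2\pi^2/s}.$$
The conditional means of the two components of $S^*$ are $-f'/f$ and $f''/(2f)$, which are orthogonal by symmetry. The components themselves are orthogonal, with variances $1/s$ and $1/(2s^2)$. Hence
$$\Delta(s)=\max\Big\{s\int_0^s\frac{(f')^2}f,\ \frac{s^2}2\int_0^s\frac{(f'')^2}f\Big\}.$$
For $s\le4$ we have $\zeta<0.0072$, and so $sf\ge0.985$. Parseval's identity now gives
$$\Delta(s)\le\frac1{0.985}\max\Big(\frac{8\pi^2}s,\frac{16\pi^4}{s^2}\Big)\sum_{k\ge1}k^4\zeta^{2k^2}\le1600\,s^{-2}\zeta^2.$$
This proves (ii). ∎

## 5. Discussion

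The bias at fixed $n$ noted by Hall, Ormerod and Wand (2011) is not a necessary cost of avoiding integrals in a Poisson model. It can be removed exactly, with an arbitrarily small loss of efficiency. In the simple logistic model it is a necessary cost: consistency for the variance on a set of positive measure requires formulae whose length is unbounded in $m$, or operations outside our class.

Theorem 1 is qualitative, and the unavoidable bias may be numerically very small. The theorem does not cover randomized estimators, exactly evaluated Gaussian integrals, or formulae involving further special functions such as the normal distribution function. For logistic models with random slopes, it rules out consistency only over parameter spaces that contain the random intercept model. We have not proved the corresponding statement for nonsingular $\Sigma$.

Theorems 3 and 4 give no rate in $K$, and we claim no computational advantage over quadrature. The sums in Theorem 2 can be long when the counts or the group size are large, and the terms of (3.5) can be highly variable when $\sigma^2e^\mu$ is small. The functions (3.6) have neither drawback and are the natural candidates for practical use. Their exact efficiency in small groups remains to be determined.
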